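\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{\mathrm{d}}

\title{The Effective Number of Classes in\\ Multi-label Contrastive Predictive Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-label contrastive predictive coding (ML-CPC) raises the ceiling of the CPC bound on mutual information from $\log m$ to $\log(m/\alpha)$ without further critic evaluations. A higher ceiling, however, need not give a tighter bound. We ask for which $K$ the optimal ML-CPC bound with batch size $n$ is at least as tight as the optimal $K$-class CPC bound on \emph{every} distribution. We prove that this holds if and only if
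$K\le \frac{m}{\alpha}\big(\frac{n-1}{n-\alpha/m}\big)^{n-1}$,
which is about $m/(e\alpha)$. In particular, at the weight proposed for the least bias, ML-CPC is guaranteed to match CPC of the same cost exactly when $n\ge3$. The factor $e$ arises because the positive samples compete for one normalizer, and it can be removed. We give a pooled objective that uses the same critic evaluations, is a lower bound on mutual information, and is maximized exactly by the constant multiples of the density ratio. With $N=n(m-1)$ negative pairs, its optimal value always lies between those of CPC with $N$ and with $\lceil N(\frac{n}{n-1})^{n-1}\rceil\approx eN$ classes, and both numbers are optimal.
\end{abstract}

\section{Introduction}

Contrastive objectives are a standard tool for learning representations and for bounding mutual information (MI) from below \cite{oord,poole,moco}. The best known of them, contrastive predictive coding (CPC, \cite{oord}), asks a critic to find one positive sample among $m$ candidates. Its optimal value increases with $m$ but never exceeds $\log m$. Since a batch of $n$ positive samples needs $nm$ critic evaluations, a tighter bound costs more computation.

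Song and Ermon \cite{mlcpc} proposed a way around this cost. Their multi-label CPC (ML-CPC) normalizes all $nm$ scores of a batch together and gives the positive scores a weight $\alpha$. The ceiling becomes $\log(m/\alpha)$, and the objective remains a lower bound on MI for weights small enough that $m/\alpha=n(m-1)+1$. They interpret this as having nearly $m/\alpha$ classes for the price of $m$.

That interpretation rests on the two ceilings, which are approached only when the positive samples are almost always recognizable. It leaves open how the bounds compare on any other distribution, and even whether ML-CPC can be looser than the CPC objective it replaces. We therefore ask: \emph{how many CPC classes is ML-CPC guaranteed to be worth?}

In this paper, we answer the question exactly for every $n$, $m$ and $\alpha$. The guaranteed number is not $m/\alpha$, but is smaller by a factor that tends to $e$ as the batch grows (Theorem~\ref{thm:lower}). For the weights considered in \cite{mlcpc}, the nominal number $m/\alpha$ is the best case (Theorem~\ref{thm:upper}). As a result, ML-CPC at its smallest proposed weight is never looser than CPC of the same cost if $n\ge3$, and it can be strictly looser if $n=2$.

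The worst-case distributions show where the loss occurs, and suggest a repair. We keep the negative samples of the whole batch in the denominator, but let each positive sample enter only its own denominator, in place of one negative sample. With $N=n(m-1)$ and a large batch, ML-CPC is worth between about $N/e$ and $N$ classes, whereas this \emph{pooled CPC} is worth between $N$ and about $eN$ classes (Theorem~\ref{thm:pooled}). We determine all four endpoints exactly.

\section{CPC, ML-CPC and Their Optimal Values}

Let $(X,Y)$ be random variables on standard Borel spaces with $I(X;Y)<\infty$; ``every distribution'' always refers to this class. We write $P$ for the joint distribution $p(x,y)$, $Q$ for the product $p(x)p(y)$, and $r=\diff P/\diff Q$ for the density ratio. A \emph{critic} is a measurable function $g(x,y)\in[0,\infty)$ that is positive $P$-almost surely. Logarithms are natural.

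For an integer $K\ge2$, the $K$-class CPC objective is
\begin{align}
L_K(g):=\E\Bigg[\log\frac{K\,g(x,y)}{g(x,y)+\sum_{l=1}^{K-1}g(x,\bar y_l)}\Bigg],
\end{align}
where $(x,y)\sim P$ and $\bar y_1,\dots,\bar y_{K-1}\sim p(y)$ are independent. We call $x$ the \emph{anchor}.

For ML-CPC, fix integers $n,m\ge2$ and a weight $\alpha\in(0,m)$, and put
\[
k:=m-1,\qquad N:=nk,\qquad \lambda:=\alpha/m .
\]
Draw positive pairs $(x_j,y_j)\sim P$ and negative samples $\bar y_{j,l}\sim p(y)$ for $j\in[n]$, $l\in[k]$, all independently. With the scores $g_j:=g(x_j,y_j)$ and $\bar g_{j,l}:=g(x_j,\bar y_{j,l})$, the objective of \cite{mlcpc} is
\begin{align}
J_\alpha(g):=\E\Bigg[\frac1n\sum_{i=1}^n\log\frac{g_i}{Z}\Bigg],
\qquad
Z:=\frac{\lambda}{n}\sum_{j=1}^n g_j+\frac{1-\lambda}{N}\sum_{j=1}^n\sum_{l=1}^k\bar g_{j,l}.
\label{eq:mlcpc}
\end{align}
The weights proposed there form the interval $[\alpha_{m,n},1]$, where $\alpha_{m,n}:=m/(N+1)$.

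Different objectives may prefer different critics, so we compare the optimal values
\[
L_K^\star:=\sup_gL_K(g),\qquad J_\alpha^\star:=\sup_gJ_\alpha(g).
\]
Their distance from $I(X;Y)$ is the bias that remains however well the critic is trained. Both values are nonnegative, as the constant critic shows. They do not change if critics are required to be bounded away from $0$ and $\infty$ (Lemma~\ref{lem:clip}). Since $L_K^\star$ is nondecreasing in $K$ (Lemma~\ref{lem:bayes}), it provides a scale on which other objectives can be measured.

\subsection{A higher ceiling does not imply a tighter bound}

If $X=Y$ is uniform on a growing alphabet, the critic $\mathbf 1\{x=y\}$ shows that
\begin{align}
L_K^\star\to\log K,\qquad J_\alpha^\star\to\log(m/\alpha),
\label{eq:ceilings}
\end{align}
so each objective reaches its ceiling. The comparison changes when only a few of the positive pairs are informative (details in Appendix~\ref{app:examples}).

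\begin{example}[Hidden coin]\label{ex:hidden}
Let $X$ be uniform on $[D]$. With probability $\varepsilon$ let $Y=X$, and otherwise let $Y$ be an independent uniform symbol. Then $\liminf_{D\to\infty}L_K^\star\ge\varepsilon\log K$. On the other hand, uniformly in $D$,
\begin{align}
J_\alpha^\star\le\varepsilon\log\kappa+O(\varepsilon^2),
\qquad\text{where}\quad
\kappa:=\frac m\alpha\left(\frac{n-1}{n-\alpha/m}\right)^{n-1}.
\label{eq:kappa}
\end{align}
Moreover, for each fixed $\varepsilon\in(0,1)$ we have $J_\alpha(r)\to-\infty$ as $D\to\infty$.
\end{example}

Here ML-CPC is worth at most $\kappa$ classes, and $m/(e\alpha)<\kappa<m/\alpha$. The last claim also shows that the density ratio is in general not an optimal critic for ML-CPC, contrary to a remark in \cite[Section~3]{mlcpc}. A guarantee for ML-CPC therefore cannot be obtained by substituting the optimal CPC critic.

\section{The Effective Number of Classes}

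Our main result is that Example~\ref{ex:hidden} is the worst case.

\begin{theorem}\label{thm:lower}
For all integers $n,m,K\ge2$, all $\alpha\in(0,m)$ and every distribution,
\begin{align}
J_\alpha^\star\ \ge\ \min\Big\{1,\frac{\log\kappa}{\log K}\Big\}\,L_K^\star .
\end{align}
When $K\ge\kappa$, the factor cannot be increased. In particular, $J_\alpha^\star\ge L_K^\star$ holds for every distribution if and only if $K\le\kappa$.
\end{theorem}
\begin{proof}
In Appendix~\ref{app:mlcpc}, using Propositions~\ref{prop:logistic} and~\ref{prop:scalar}.
\end{proof}

The proof first bounds $L_K^\star$ by the mean log-score of a binary classifier whose offset is chosen separately for each anchor. It then transforms that classifier into a bounded critic for ML-CPC. Taking $K=m$ compares the two objectives at the same computational cost.

\begin{corollary}\label{cor:three}
Let $m\ge2$. If $n\ge3$, then $J^\star_{\alpha_{m,n}}\ge L_m^\star$ for every distribution. If $n=2$, then for each $\alpha\in[\alpha_{m,2},m)$ some distribution has $J_\alpha^\star<L_m^\star$.
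\end{corollary}
\begin{proof}
At $\alpha=\alpha_{m,n}$, the condition $\kappa\ge m$ reads $\frac{N+1}{m}\ge\big(1+\frac{1-\lambda}{n-1}\big)^{n-1}$. The left side is at least $(n+1)/2$. This exceeds $e$ for $n\ge5$, and exceeds $(4/3)^3$ for $n=4$. For $n=3$ and $m\ge3$ the left side is at least $7/3>(3/2)^2$, and for $n=3$, $m=2$ the condition is $2\ge(11/8)^2$. For $n=2$ and $\lambda\ge\frac1{2m-1}$ we have $\kappa=\frac1{\lambda(2-\lambda)}\le\frac{(2m-1)^2}{4m-3}<m$.
\end{proof}

In the other direction, the nominal number of classes is exactly right.

\begin{theorem}\label{thm:upper}
For all integers $n,m,K\ge2$ and all $\alpha\in[\alpha_{m,n},m)$, the inequality $J_\alpha^\star\le L_K^\star$ holds for every distribution if and only if $K\ge m/\alpha$.
\end{theorem}
\begin{proof}
In Appendix~\ref{app:mlcpc}, using Lemma~\ref{lem:compare}.
\end{proof}

Since $L_K^\star\le I(X;Y)$, this contains the lower bound property of \cite{mlcpc}.

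\paragraph{Where the factor $e$ comes from}
In Example~\ref{ex:hidden}, an informative positive pair usually shares its batch with $n-1$ uninformative ones. Raising its score also raises their common denominator. For small $\lambda$, the best compromise lets it contribute a fraction $1/n$ of $Z$. Each of the other positive pairs then loses $\log\frac n{n-1}$, and together they lose nearly one nat.

\subsection{Pooled Contrastive Predictive Coding}

This suggests sharing the negative scores across the batch, but not the positive ones. Let $S:=\sum_{j,l}\bar g_{j,l}$. We define \emph{pooled CPC} by
\begin{align}
M(g):=\E\Bigg[\frac1n\sum_{i=1}^n\log\frac{N\,g_i}{g_i+S-\bar g_{i,1}}\Bigg],
\qquad M^\star:=\sup_gM(g).
\label{eq:pooled}
\end{align}
The $i$-th positive score takes the place of one negative score with the same anchor. Each anchor therefore contributes exactly $k$ candidates to every denominator, which makes the $N$ candidates symmetric.

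\begin{theorem}\label{thm:pooled}
For all integers $n,m,K\ge2$, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $M^\star\le I(X;Y)$, and $M(g)=M^\star$ if and only if $g=c\,r$ holds $Q$-almost surely for a constant $c>0$.
\item $M^\star\ge L_K^\star$ for every distribution if and only if $K\le N$.
\item $M^\star\le L_K^\star$ for every distribution if and only if $K\ge\bar\kappa:=N\big(\frac n{n-1}\big)^{n-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
In Appendix~\ref{app:pooled}, using Propositions~\ref{prop:logistic} and~\ref{prop:jensen}.
\end{proof}

Part (b) says that the negative samples of other anchors are at least as useful as an anchor's own. The following example shows that they can be more useful, and it is extremal for part (c).

\begin{example}[Visible coin]\label{ex:visible}
Modify Example~\ref{ex:hidden} so that $X$ also records whether the symbol was copied. Then $L_K^\star\le\varepsilon\log K$, whereas $\liminf_{D\to\infty}M^\star\ge\varepsilon\log\bar\kappa-O(\varepsilon^2)$.
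\end{example}

Combining the two preceding theorems gives a direct comparison with ML-CPC.

\begin{corollary}
For every distribution, $J_\alpha^\star\le M^\star$ if $\alpha\in[m/N,m)$, and $J_\alpha^\star\le M^\star+\log(1+1/N)$ if $\alpha\in[\alpha_{m,n},m)$.
\end{corollary}
\begin{proof}
Apply Theorems~\ref{thm:upper} and~\ref{thm:pooled}(b). For the second claim, note that deleting one negative sample gives $L_{N+1}(g)\le L_N(g)+\log(1+1/N)$.
\end{proof}

\paragraph{Computational cost of pooled CPC}
The sum $S$ is formed once per batch, so pooled CPC takes the same $nm$ critic evaluations as ML-CPC and $O(nm)$ further operations. To use $N$ classes for each of the same $n$ positive pairs, CPC would take $nN$ evaluations.

\paragraph{Illustrative example}
Table~\ref{tab:classes} evaluates the four thresholds. For $n=m=128$, the ceiling of ML-CPC corresponds to $16257$ classes, of which $6004$ are guaranteed. Pooled CPC guarantees $16256$.

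\begin{table}[htbp]
\centering
\caption{The largest $K$ for which an optimal value is always at least $L_K^\star$, and the smallest $K$ for which it is always at most $L_K^\star$.}
\label{tab:classes}
\begin{tabular}{rr|rr|rr}
\toprule
 & & \multicolumn{2}{c|}{ML-CPC at $\alpha_{m,n}$} & \multicolumn{2}{c}{Pooled CPC}\\
$n$ & $m$ & $\lfloor\kappa\rfloor$ & $N+1$ & $N$ & $\lceil\bar\kappa\rceil$\\
\midrule
2 & 128 & 127 & 255 & 254 & 508\\
3 & 128 & 170 & 382 & 381 & 858\\
128 & 2 & 48 & 129 & 128 & 347\\
128 & 128 & 6004 & 16257 & 16256 & 44016\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Optimal values of contrastive bounds}
The closest work is \cite{mlcpc}, which gives the ceiling of ML-CPC and a range of weights for which it is a lower bound. Lee and Shin \cite{renyicl} state that the optimal values of re-weighted CPC and ML-CPC both equal a skew KL divergence. Ryu et al.\ \cite{ryu} point out that the argument for CPC gives only one of the two inequalities, and identify $L_K^\star$ with a $K$-way Jensen--Shannon divergence. The stated equality would imply $J_\alpha^\star=L^\star_{m/\alpha}$ when $m/\alpha$ is an integer, which Theorem~\ref{thm:lower} rules out. Other comparisons relate the Jensen--Shannon divergence to MI \cite{dorent}, or the loss of a bounded critic to its limit as $K\to\infty$ \cite{whiteley}. We are not aware of an earlier guarantee that ML-CPC is as tight as CPC on every distribution.

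\paragraph{Going beyond $\log m$}
Other approaches learn a baseline \cite{poole}, use a Fenchel--Legendre dual \cite{flo}, or split MI by the chain rule \cite{demi}. They require additional models or additional views of the data. High-confidence bounds from finite samples face a logarithmic limit regardless of the method \cite{mcallester}; our statements concern expected values.

\paragraph{Positive samples in a shared denominator}
At $\alpha=1$, ML-CPC has the form of Breslow's approximate likelihood for tied events \cite{breslow}. Removing the other positive samples from a denominator has been proposed for supervised contrastive learning \cite{barbano}, and a denominator of this kind appears as an intermediate step in the proof of Theorem~2 of \cite{mlcpc}. For $m=2$, pooled CPC is the known bound with independent negative pairs \cite[Theorem~1]{mlcpc}. Theorem~\ref{thm:pooled} then places that bound exactly on the scale of the usual single-anchor CPC. Part (a) follows the standard argument for optimal critics \cite{ma,poole}. The symmetric form of CPC also determines the density ratio up to one constant \cite{gupta}, but it retains the ceiling $\log m$.

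\paragraph{Proof techniques}
We use the Laplace transform order \cite{shaked}, integral representations of the logarithm \cite{merhav}, and the subset averaging argument for importance weighted bounds \cite{burda}. The classifier in Proposition~\ref{prop:logistic} has the logistic form of noise contrastive estimation \cite{nce}.

\section{Conclusion}

We determined exactly how the optimal value of ML-CPC compares with those of CPC. In the worst case, a large batch loses a factor $e$ in the number of classes. Pooled CPC recovers this factor at the same cost, and gains another factor $e$ in the best case.

These results concern unrestricted critics and independently drawn negative samples. They do not address variance or downstream accuracy, and we report no experiments. It would be interesting to find the corresponding thresholds for in-batch negative samples, and for critics restricted to inner products of unit vectors.

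\section*{Broader Impact}
This work is theoretical. It may help to compare MI bounds under a fixed computational budget, but a tighter bound says nothing about whether the dependence it measures is desirable to learn.

\newpage
\appendix

\section{Proofs}

Throughout, $\psi(s):=s\log s$ with $\psi(0)=0$. We write $\E_P[\,\cdot\mid x]$ and $\E_Q[\,\cdot\mid x]$ for expectations over $y\sim p(y\mid x)$ and $y\sim p(y)$. After changing $r$ on a null set, we may assume that $\E_Q[r\mid x]=1$ and $\E_Q[\psi(r)\mid x]<\infty$ for all $x$.

The definition \eqref{eq:pooled} makes sense for all integers $n,k\ge1$ with $N=nk\ge2$. We denote it by $M_{n,k}$ and note that $M_{1,K}=L_K$, so CPC and pooled CPC can be treated together.

\subsection{Preliminary Lemmas and Propositions}

\begin{lemma}\label{lem:clip}
The suprema of $J_\alpha$ and $M_{n,k}$ do not change if critics are required to be bounded away from $0$ and $\infty$.
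\end{lemma}
\begin{proof}
Let $g$ have a finite objective value, and clip it to $[1/T,T]$. Each summand of either objective has the form $-\log\sum_ew_e\,g_e/g_i$. Here $e$ runs over pairs in the batch, and the weights $w_e$ sum to one and include a weight $w_i>0$ for the $i$-th positive pair. A ratio of clipped scores is at most $1+g_e/g_i$. The clipped summand therefore lies between $-\log(1+\sum_ew_eg_e/g_i)$ and $-\log w_i$. The first bound is integrable, since it differs from the unclipped summand by at most $\log(1+1/w_i)$. Dominated convergence as $T\to\infty$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:laplace}
Let $U,U'\ge0$ satisfy $\E e^{-tU}\le\E e^{-tU'}$ for all $t>0$. If $\log U$ and $\log U'$ are integrable, then $\E\log U\ge\E\log U'$. If $\E U=\E U'<\infty$, then $\E\psi(U)\le\E\psi(U')$.
\end{lemma}
\begin{proof}
We have
\[
\log s=\int_0^\infty\frac{e^{-t}-e^{-ts}}{t}\,\diff t,
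\qquad
\psi(s)-s+1=\int_0^\infty\frac{e^{-ts}-e^{-t}+(s-1)te^{-t}}{t^2}\,\diff t,
\]
where the second identity follows by integrating the first from $1$ to $s$. For each $s$ the first integrand has a constant sign, and the second is nonnegative. Hence we may take expectations under the integrals.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $W_1,\dots,W_\ell\ge0$ be i.i.d.\ with finite mean. In the inequalities for $\log$, assume that the logarithms are integrable.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Suppose that $W_j$ is drawn from a conditional law $\mu(\cdot\mid x_j)$, with i.i.d.\ anchors $x_j$. Let $W'_1,\dots,W'_\ell$ be conditionally i.i.d.\ from $\mu(\cdot\mid x)$ for a single anchor $x$ with the same law. Then
\begin{align}
\E\log\sum\nolimits_jW_j\ge\E\log\sum\nolimits_jW'_j,
\qquad
\E\psi\Big(\sum\nolimits_jW_j\Big)\le\E\psi\Big(\sum\nolimits_jW'_j\Big).
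\label{eq:share}
\end{align}
\item For all constants $a,u\ge0$,
\begin{align}
\E\log\Big(a+\sum\nolimits_jW_j\Big)&\le \ell\,\E\log\big(a+W_1+(\ell-1)u\big)-(\ell-1)\log(a+\ell u),\label{eq:freezelog}\\
\E\psi\Big(a+\sum\nolimits_jW_j\Big)&\ge \ell\,\E\psi\big(a+W_1+(\ell-1)u\big)-(\ell-1)\psi(a+\ell u).\label{eq:freezepsi}
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), let $\Phi_x$ be the Laplace transform of $\mu(\cdot\mid x)$. The two sums have equal means, and their Laplace transforms satisfy $(\E\Phi_x)^\ell\le\E[\Phi_x^\ell]$.

For (b), let $U=a+W_1+(\ell-1)u$. Using an independent coin, let $U'$ equal $a+\sum_jW_j$ with probability $1/\ell$ and $a+\ell u$ otherwise. The means agree. With $\Phi=\E e^{-tW_1}$, the AM--GM inequality gives
\[
\E e^{-tU}=e^{-ta}\,\Phi\,e^{-(\ell-1)tu}\le e^{-ta}\Big(\frac1\ell\Phi^\ell+\frac{\ell-1}\ell e^{-\ell tu}\Big)=\E e^{-tU'}.
\]
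In both cases Lemma~\ref{lem:laplace} applies.
\end{proof}

\begin{lemma}\label{lem:bayes}
Let $R_{n,k}:=\frac1N\sum_{j,l}r(x_j,\bar y_{j,l})$. Then
\begin{align}
M_{n,k}^\star=M_{n,k}(r)=I(X;Y)-\E\psi(R_{n,k})\le I(X;Y).
\label{eq:bayes}
\end{align}
For $n\ge2$, the maximizers are exactly the positive constant multiples of $r$, up to $Q$-null sets. Moreover, $L_K^\star$ is nondecreasing in $K$.
\end{lemma}
\begin{proof}
Consider the array of the $N$ negative pairs, indexed by $e\in[n]\times[k]$, and let $g_e,r_e$ be the values of $g,r$ on it. Replacing entry $(i,1)$ by the $i$-th positive pair changes the law of the array by the density $r_{(i,1)}$. The law of the array is invariant under permutations of the rows and permutations within each row. Therefore
\[
M_{n,k}(g)=\E\Bigg[\frac1N\sum_er_e\log\frac{Ng_e}{\sum_fg_f}\Bigg]
\le\E\Bigg[\frac1N\sum_e\psi(r_e)-\psi(R_{n,k})\Bigg]
\]
by Gibbs' inequality, where terms with $r_e=0$ vanish. Equality holds if and only if the vectors $(g_e)$ and $(r_e)$ are almost surely proportional on the event $R_{n,k}>0$. Since $\E_Q\psi(r)=I(X;Y)$ and $\E\psi(R_{n,k})\ge\psi(1)=0$, this proves \eqref{eq:bayes}.

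If $n\ge2$, a maximizer satisfies $g_er_f=g_fr_e$ almost surely for two entries in different rows. These entries are independent with law $Q$. By Fubini's theorem we can fix a value of the entry $f$ with $r_f,g_f>0$, which gives $g=c\,r$ almost everywhere.

Finally, $R_{1,K+1}$ is the average of its $K+1$ leave-one-out means, each distributed as $R_{1,K}$. Convexity gives $\E\psi(R_{1,K+1})\le\E\psi(R_{1,K})$.
\end{proof}

The next proposition replaces the $N$-way classification problem by a binary classifier.

\begin{proposition}\label{prop:logistic}
Let $n,k\ge1$ and $N=nk\ge2$. There is a measurable function $\beta=\beta(x)\in(0,1]$ such that, with
\[
B:=N-k+(k-1)\beta,\qquad b:=1-\frac{1-\beta}n,\qquad q:=\frac r{r+B}\in[0,1),
\]
we have
\begin{align}
\E_Q[\log(1-q)\mid x]=\log\Big(1-\frac\beta{Nb}\Big)\quad\text{for all }x,
\qquad
M_{n,k}^\star\le\E_P\log\frac{Nq}{b^{\,n-1}}.
\label{eq:logistic}
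\end{align}
In particular, $\log q$ is $P$-integrable.
\end{proposition}
\begin{proof}
Note that $B>0$ and $B+\beta=Nb$. The function $h_x(\beta):=\E_Q\big[\log\frac{r+B}{B+\beta}\mid x\big]$ is continuous on $(0,1]$, and $h_x(1)\le0$ by Jensen's inequality. As $\beta\to0$, it tends to $\E_Q[\log(1+\frac r{N-k})\mid x]>0$ if $n\ge2$, and to $+\infty$ if $n=1$. Let $\beta(x)$ be its largest zero. This is measurable because $\beta(x)\ge t$ if and only if $\max_{[t,1]}h_x\ge0$. The equation $h_x(\beta)=0$ is the first claim, and it can also be written as
\begin{align}
\E_Q\Big[\log\frac{r+B}N\Bigm|x\Big]=\log b.
\label{eq:root}
\end{align}

Let $W_j:=\frac1N\sum_lr(x_j,\bar y_{j,l})$. Applying \eqref{eq:freezepsi} to these $n$ row sums, with $a=0$ and $u=1/n$, gives
\[
\E\psi(R_{n,k})\ge n\,\E\psi\big(1-\tfrac1n+W_1\big).
\]
Now condition on $x_1=x$, and apply \eqref{eq:freezepsi} to the $k$ summands of $W_1$, with $a=1-1/n$ and $u=\beta/N$:
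\begin{align*}
n\,\E\big[\psi\big(1-\tfrac1n+W_1\big)\mid x\big]
&\ge\E_Q\Big[(r+B)\log\frac{r+B}N\Bigm|x\Big]-(N-n)\,b\log b\\
&=\E_P\Big[\log\frac{r+B}N\Bigm|x\Big]+(n-1)\log b .
\end{align*}
The last step uses \eqref{eq:root} and $B-(N-n)b=nb-\beta=n-1$. Subtract both sides from $\E_P[\log r\mid x]$, integrate over $x$, and use \eqref{eq:bayes} to obtain the second claim. Since $q<1$, $b^{\,n-1}\ge1/e$ and $M^\star_{n,k}\ge0$, it follows that $\log q$ is $P$-integrable.
\end{proof}

The next proposition accounts for the constant $\kappa$. For $n\ge2$, $\lambda\in(0,1)$ and real $K>1$, define
\[
F(t):=t\Big(1+\frac{\lambda(t-1)}n\Big)^{-n}\quad(t\ge0),
\qquad
C_K(v):=-(K-1)\log\frac{K-e^v}{K-1}\quad(-\infty\le v<\log K).
\]
In the variable $z=\lambda t/(n-\lambda)$, the function $F$ is a positive multiple of $z(1+z)^{-n}$. Hence it increases up to $z=1/(n-1)$, that is, up to $t_*:=\frac{n-\lambda}{\lambda(n-1)}>1$. Direct computation gives $F(1)=1$, $F'(1)=1-\lambda$ and $F(t_*)=\kappa$, so $\kappa>1$. We write $F^{-1}:[0,\kappa]\to[0,t_*]$ for the inverse.

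\begin{proposition}\label{prop:scalar}
Let $\theta:=\min\{1,\log\kappa/\log K\}$. For all $v\in[-\infty,\log K)$,
\[
(1-\lambda)\big(F^{-1}(e^{\theta v})-1\big)\le\theta\,C_K(v).
\]
\end{proposition}
\begin{proof}
First, we show that $\kappa-F$ is log-concave on $[0,t_*)$. For $n=2$ we have $\kappa-F=\kappa\big(\frac{1-z}{1+z}\big)^2$, whose logarithm $\log\kappa-4\operatorname{artanh}z$ is concave on $[0,1)$. For $n\ge3$, the derivative $F'$ is a positive multiple of $(1-(n-1)z)(1+z)^{-n-1}$, and
\[
\frac{\diff^2}{\diff z^2}\log F'=-\frac{(n-1)^2}{(1-(n-1)z)^2}+\frac{n+1}{(1+z)^2}\le-(n-1)^2+n+1\le0 .
\]
The tail integral of a log-concave function is log-concave \cite{bagnoli}. Indeed, let $\varphi$ equal $F'$ on $[0,t_*)$ and $0$ afterwards. Then $(\kappa-F(t))/F'(t)=\int_0^\infty\varphi(t+s)/\varphi(t)\,\diff s$ is nonincreasing in $t$, which is the claim.

Consequently $\log(\kappa-F)$ lies below its tangent at $t=1$:
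\[
\log(\kappa-F(t))\le\log(\kappa-1)-\frac{1-\lambda}{\kappa-1}(t-1).
\]
At $t=F^{-1}(e^{\theta v})$, this reads $(1-\lambda)(t-1)\le C_\kappa(\theta v)$.

It remains to show that $C_\kappa(\theta v)\le\theta\,C_K(v)$. By continuity we may take $v$ finite. We have
\[
C_K(v)=\int_0^ve^u\Big(1+\frac{e^u-1}{K-e^u}\Big)\diff u .
\]
The integrand decreases in $K$ for $u>0$ and increases in $K$ for $u<0$. Thus $C_K(v)$ is nonincreasing in $K$ for either sign of $v$, which settles the case $K\le\kappa$.

For $K>\kappa$, write $v=s\log K$ with $s<1$, so that $\theta v=s\log\kappa$. With $a=\log K$,
\[
\frac{C_K(s\log K)}{\log K}=\int_0^s\frac{e^a-1}{e^{(1-u)a}-1}\,\diff u .
\]
The derivative in $a$ of the logarithm of the integrand is $[\eta(a)-\eta((1-u)a)]/a$, where $\eta(a)=a/(1-e^{-a})$ is increasing. This derivative has the sign of $u$. So for fixed $s$ of either sign the integral is nondecreasing in $K$, and $C_\kappa(\theta v)/\log\kappa\le C_K(v)/\log K$.
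\end{proof}

The last proposition is a version of Jensen's inequality for a function that need not be concave. Define the nonincreasing function
\[
\omega(\sigma):=\begin{cases}1,&0<\sigma\le1/2,\\ 4\sigma(1-\sigma),&1/2<\sigma<1.\end{cases}
\]

\begin{proposition}\label{prop:jensen}
Let $\sigma,\bar q\in(0,1)$, and let $q\in[0,1)$ be a random variable with $\E\log(1-q)=\log(1-\bar q)$. Then
\[
\omega(\sigma)\,\E\Big[\frac q{1-\sigma q}\Big]\le\frac{\bar q}{1-\sigma\bar q}.
\]
\end{proposition}
\begin{proof}
Put $q=1-e^{-2w}$ and $s=2\sigma-1$. Then $\bar q=1-e^{-2\E w}$ and $q/(1-\sigma q)=2f(w)$, where
\[
f(w):=\frac1{\coth w-s},\qquad f(0):=0,\qquad f'(w)=\frac1{(\cosh w-s\sinh w)^2}.
\]
Thus $f$ is concave where $\tanh w\ge s$. If $s\le0$, Jensen's inequality finishes the proof.

Let $s\in(0,1)$, so that $\omega(\sigma)=1-s^2$. We claim that $\hat f(w):=\min\{w,f(w)\}$ is concave. The function $\Lambda(w):=\coth w-1/w$ increases from $0$ to $1$, and $1/f(w)-1/w=\Lambda(w)-s$. Hence $\hat f(w)=w$ up to $w_0:=\Lambda^{-1}(s)$, and $\hat f=f$ afterwards. In particular $f'(w_0)\le1$. Since $\coth w-\tanh w=2/\sinh(2w)\le1/w$, we have $\tanh w\ge\Lambda(w)\ge s$ for $w\ge w_0$. So $f$ is concave there, and the claim follows.

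Next, we show that $w\coth w-sw\ge1-s^2$ for all $w>0$. For $w\ge2$, the left side is at least $2(1-s)\ge1-s^2$. For $w\le2$, note that
\[
\frac{w\coth w-1}{w^2}=\sum_{j\ge1}\frac2{w^2+\pi^2j^2}
\]
is decreasing and exceeds $1/4$ at $w=2$. Hence $w\coth w\ge1+w^2/4\ge1+sw-s^2$.

This inequality says that $(1-s^2)f(w)\le w$, so $(1-s^2)f\le\hat f\le f$. Therefore
\[
(1-s^2)\,\E f(w)\le\E\hat f(w)\le\hat f(\E w)\le f(\E w).\qedhere
\]
\end{proof}

\subsection{Proofs for ML-CPC}\label{app:mlcpc}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Proposition~\ref{prop:logistic} to $L_K=M_{1,K}$, for which $b=\beta$. With $v:=\log(Kq)<\log K$, the statement \eqref{eq:logistic} becomes
\[
\E_Q[C_K(v)\mid x]=0,\qquad L_K^\star\le\E_P[v].
\]
With $\theta$ as in Proposition~\ref{prop:scalar}, define the critic
\[
g:=F^{-1}(e^{\theta v})\in[0,t_*).
\]
By that proposition, $(1-\lambda)(g-1)\le\theta\,C_K(v)$. Hence $\E_Q[g\mid x]\le1$ for every $x$.

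Since $F(t)\le t(1-\lambda/n)^{-n}$, the function $\log g$ lies between $\theta v+n\log(1-\lambda/n)$ and $\log t_*$, so it is $P$-integrable. As $\lambda g_1/n\le Z\le t_*$, the variable $\log Z$ is integrable too. Applying Jensen's inequality over the negative samples, and then \eqref{eq:freezelog} with $\ell=n$, $a=0$ and $u=1/n$, we get
\[
\E\log Z\le\E\log\sum_{j=1}^n\frac{\lambda g_j+1-\lambda}n\le n\,\E_P\log\Big(1+\frac{\lambda(g-1)}n\Big).
\]
Therefore
\[
J_\alpha(g)\ge\E_P\log F(g)=\theta\,\E_P[v]\ge\theta\,L_K^\star .
\]

Conversely, suppose that $J_\alpha^\star\ge\theta'L_K^\star$ for every distribution, where $\theta'>0$. In Example~\ref{ex:hidden}, let $D\to\infty$, divide by $\varepsilon$, and let $\varepsilon\to0$. This gives $\log\kappa\ge\theta'\log K$, which proves the remaining statements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Necessity follows from \eqref{eq:ceilings}. For sufficiency, by Lemma~\ref{lem:bayes} we may take $K=\lceil1/\lambda\rceil$, so that $2\le K\le N+1$. By Lemma~\ref{lem:clip}, we may fix a critic $g$ bounded away from $0$ and $\infty$.

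The objective \eqref{eq:mlcpc} is convex in $\lambda$, and it is nonpositive at $\lambda=1$ by the AM--GM inequality. Since $\lambda\in[1/K,1]$ and $L_K^\star\ge0$, it is enough to treat $\lambda=1/K$.

The denominator $Z$ is a sum of $n$ i.i.d.\ row contributions. By \eqref{eq:share}, $\E\log Z\ge\E\log Z'$, where $Z'$ is the same expression with all rows drawn for one common anchor. Now $Z'$ is the average of
\[
\frac1K\Big(g_j+\sum_{e\in A}\bar g_e\Big)
\]
over all $j\in[n]$ and all sets $A$ of $K-1$ of the $N$ negative pairs. Each expression in parentheses has the law of the denominator of $L_K$. Concavity of the logarithm gives $J_\alpha(g)\le\E_P\log g-\E\log Z'\le L_K(g)$.
\end{proof}

\subsection{Proof for Pooled CPC}\label{app:pooled}

\begin{proof}[Proof of Theorem~\ref{thm:pooled}]
Part (a) is contained in Lemma~\ref{lem:bayes}.

For (b), giving all rows of $R_{n,k}$ a common anchor produces $R_{1,N}$. Hence $\E\psi(R_{n,k})\le\E\psi(R_{1,N})$ by \eqref{eq:share}, and $M^\star\ge L_N^\star\ge L_K^\star$ for $K\le N$ by Lemma~\ref{lem:bayes}. Necessity follows from \eqref{eq:ceilings} and $M^\star\le\log N$.

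For (c), necessity follows from Example~\ref{ex:visible} by letting $D\to\infty$ and then $\varepsilon\to0$. For sufficiency, put $c_n:=(1-1/n)^{n-1}$ and assume that $K\ge N/c_n$. Take $\beta,b,q$ from Proposition~\ref{prop:logistic}, and define the following functions of $x$:
\[
z:=\frac{1-1/n}b\in(0,1),\qquad
\sigma:=\frac N{K\,b^{\,n-1}}\le z^{n-1},\qquad
\bar q:=\frac\beta{Nb},\qquad
\tau:=K\sigma\bar q=\frac\beta{b^{\,n}}.
\]

We first show that $\tau\le\omega(\sigma)$. Since $\beta=nb(1-z)$ and $b^{\,n-1}=c_n/z^{n-1}$, we have
\[
\tau=T(z),\qquad\text{where}\quad T(z):=\frac n{c_n}z^{n-1}(1-z).
\]
The maximum of $T$ on $[0,1]$ is $T(1-1/n)=1$. Moreover, the ratio
\[
\frac{T(z)}{4z^{n-1}(1-z^{n-1})}=\frac n{4c_n(1+z+\dots+z^{n-2})}
\]
is nonincreasing in $z$. At the point where $z^{n-1}=1/2$, it equals $T(z)\le1$. Hence $T(z)\le\omega(z^{n-1})$ on all of $(0,1)$, and $\tau\le\omega(z^{n-1})\le\omega(\sigma)\le1$.

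Now consider the critic
\[
g:=\frac{(K-1)\,\sigma q}{1-\sigma q}.
\]
By \eqref{eq:logistic} and Proposition~\ref{prop:jensen}, for every $x$,
\[
\E_Q[g\mid x]\le\frac{(K-1)\,\sigma\bar q}{\omega(\sigma)(1-\sigma\bar q)}=\frac\tau{\omega(\sigma)}\cdot\frac{K-1}{K-\tau}\le1 .
\]
Jensen's inequality over the negative samples and \eqref{eq:logistic} then give
\[
L_K(g)\ge\E_P\log\frac{Kg}{g+K-1}=\E_P\log(K\sigma q)=\E_P\log\frac{Nq}{b^{\,n-1}}\ge M^\star .\qedhere
\]
\end{proof}

\section{Details of the Examples}\label{app:examples}

In this section $n$, $m$, $\alpha$ and $K$ are fixed, and implicit constants may depend on them. Let $\xi_j\sim\mathrm{Bernoulli}(\varepsilon)$ indicate whether the symbol of the $j$-th positive pair was copied.

\subsection{Hidden coin}

\paragraph{CPC}
Take $g=\sqrt D$ on the diagonal and $g=1$ elsewhere. With probability $1-O(1/D)$, no pair other than a copied one lies on the diagonal. The integrand of $L_K(g)$ is always $O(\log D)$ in absolute value. Hence $L_K(g)\to\varepsilon\log K$ as $D\to\infty$.

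\paragraph{ML-CPC}
Let $g$ be any critic bounded away from $0$ and $\infty$. Let $A$ be the mean of $\log g$ over the diagonal and let $A':=\E_Q\log g$, so that $\E_P\log g=\varepsilon A+(1-\varepsilon)A'$. Given $\xi=(\xi_1,\dots,\xi_n)$, the expected log-score is $A$ for a copied pair and $A'$ for every other pair in the batch. Let $H:=\sum_j\xi_j$, and let $d(\cdot\Vert\cdot)$ be the binary KL divergence. For any $\pi\in(0,1)$, concavity of the logarithm gives
\[
\E[\log Z\mid\xi]\ \ge\
\begin{cases}
A',&H=0,\\
\pi A+(1-\pi)A'-d(\pi\Vert\lambda/n),&H=1,\\
A'+\log(1-\lambda),&H\ge2 .
\end{cases}
\]
For $H\ge2$, we discarded the copied pairs, whose total weight is at most $\lambda$. For $H=1$, we wrote
\[
Z=\pi\cdot\frac{\lambda/n}{\pi}\,g_{\mathrm{copy}}+(1-\pi)\cdot\frac{1-\lambda/n}{1-\pi}\,g_{\mathrm{rest}},
\]
where $g_{\mathrm{copy}}$ is the score of the copied pair and $g_{\mathrm{rest}}$ is a weighted mean of the others.

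Choose $\pi:=\varepsilon/\Pr(H=1)=\frac1n(1-\varepsilon)^{1-n}$, which is less than $1$ for small $\varepsilon$. Then $A$ and $A'$ cancel from $J_\alpha(g)=\E_P\log g-\E\log Z$, and
\[
J_\alpha(g)\le\Pr(H=1)\,d\Big(\pi\Bigm\Vert\frac\lambda n\Big)+\Pr(H\ge2)\log\frac1{1-\lambda}
=\varepsilon\,n\,d\Big(\frac1n\Bigm\Vert\frac\lambda n\Big)+O(\varepsilon^2).
\]
This bound depends on neither $g$ nor $D$. Since $n\,d(\frac1n\Vert\frac\lambda n)=\log\frac1\lambda+(n-1)\log\frac{n-1}{n-\lambda}=\log\kappa$, it proves \eqref{eq:kappa}.

\paragraph{The density ratio as a critic}
Up to scale, $r$ equals $\rho:=1+\varepsilon D/(1-\varepsilon)$ on the diagonal and $1$ elsewhere. Let $\delta:=\Pr(X=Y)$, which tends to $\varepsilon$ as $D\to\infty$. From $Z\ge\frac\lambda n\max_jg_j$ we obtain
\[
J_\alpha(r)\le\log\frac n\lambda-\big[(1-\delta)-(1-\delta)^n\big]\log\rho\ \longrightarrow\ -\infty .
\]

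\subsection{Visible coin}

Write $x=(\xi,u)$, where $u\in[D]$ is the symbol. Given $\xi=0$, the $K$ scores in CPC are exchangeable, so the conditional objective is at most $0$ by Jensen's inequality. Given $\xi=1$, it is at most $\log K$. Hence $L_K^\star\le\varepsilon\log K$.

For pooled CPC, take $g=1$ if $\xi=0$. If $\xi=1$, take $g=\sqrt D$ when $y=u$ and $g=1/\sqrt D$ otherwise. As before, accidental matches contribute $O(D^{-1}\log D)$. In their absence, the first summand of \eqref{eq:pooled} tends to $\log N$ if $\xi_1=1$. If $\xi_1=0$, it tends to $\log\frac n{n-H'}$, where $H':=\sum_{j\ge2}\xi_j$. Therefore
\[
\lim_{D\to\infty}M(g)=\varepsilon\log N+(1-\varepsilon)\,\E\log\frac n{n-H'}
=\varepsilon\Big(\log N+(n-1)\log\frac n{n-1}\Big)+O(\varepsilon^2),
\]
which is $\varepsilon\log\bar\kappa+O(\varepsilon^2)$.

\end{document}
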